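# Statically Optimal Concurrent Self-Adjusting Search Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-adjusting binary search tree network on $n$ nodes serves a request $(s,d)$ by rotating until $s$ and $d$ are neighbors. For $m$ concurrent requests, Peres gives an amortized cost of $O((H(\hat X)+H(\hat Y))\log m)$, where $H(\hat X)$ and $H(\hat Y)$ are the entropies of the sources and destinations. We present a deterministic distributed algorithm for the same failure-free synchronous model, assuming that nodes know $n$. For any requests and arrival times, its total cost is at most a constant times the routing cost of any fixed binary search tree, plus $O(n^2h^3)$, where $h\le n$ is the number of levels of that tree. The algorithm is therefore statically optimal among binary search tree networks. On $M$ requests its cost is also $O(M(1+H(\hat X)+H(\hat Y))+n\log n)$, with no dependence on $m$. After a sequential start-up stage, it serves requests in parallel and pauses periodically to rebuild the tree. The main tool is a construction that, for any weights, yields one binary search tree meeting the weighted finger bound for all pairs of keys at once.

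# 1 Introduction

## 1.1 Motivation

Reconfigurable interconnects and overlay networks can change their links while they carry traffic. Binary search trees (BSTs) are a convenient topology for them, because degrees are small and routing stays local after every change. SplayNet [2] adjusts such a tree to a sequence of requests. Peres [1] proposed a version in which $m$ requests are served concurrently, with amortized costs of $O(\log n\log m)$ and $O((H(\hat X)+H(\hat Y))\log m)$ time-slots per request.

These bounds depend on how often each node communicates, but not on which nodes communicate with each other. If all pairs $(i,i+1)$ are requested equally often, both entropies equal $\log(n-1)$, although a fixed path serves every request in one hop. A similar gap appears for the pairs $(i,n+1-i)$, which are links of the zig-zag path $1,n,2,n-1,\dots$. An entropy bound can thus be a factor $\Theta(\log n)$ above the cost of a tree that never adjusts, even before concurrency is paid for.

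## 1.2 Objectives

We want a network that does not know the demand, and yet performs within a constant factor of the best fixed tree on every sufficiently long input. Avin and Schmid [7] call this property *static optimality* and ask for self-adjusting networks that have it. We seek it for the family of BST networks, with every message and rotation counted and with any amount of concurrency.

We also want the algorithm to be deterministic. In a concurrent system, the next requests may depend on which earlier ones finished first. They then depend on the state of the network, so guarantees against an oblivious adversary do not apply.

## 1.3 Contribution

We present a deterministic distributed algorithm, FingerNet, with messages of $O(\log n)$ bits. Let $\sigma$ consist of $M$ requests with arbitrary arrival times, and let the initial tree be arbitrary. The cost counts all messages, all rotations, and all time-slots in which some request is pending. We prove three results.

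- **Static optimality (Theorem 2).** For every BST $T^*$ with $h$ levels, the cost is
$$O\Big(\sum_{(s,d)\in\sigma}\mathrm{dist}_{T^*}(s,d)+n^2h^3\Big).$$
In both examples above, the amortized cost is $O(1)$.
- **No concurrency factor (Theorem 3).** The cost is also $O(M(1+H(\hat X)+H(\hat Y))+n\log n)$. This removes the factor $\log m$ from both bounds of [1].
- **One tree for all pairs (Theorem 1).** For any positive weights $w$, there is a BST in which every two keys $s,d$ are at distance at most $60+7\log\big(W[s,d]^2/(w_sw_d)\big)$. Here $W[s,d]$ is the total weight of the keys from $s$ to $d$.

The logarithmic term in the last bound is convex in the logarithms of the weights. FingerNet learns these by gradient descent, and uses Theorem 1 to turn them into a tree in which no pair is much farther apart than the weights predict.

The results have three limitations. The benchmark is a BST on the same identifiers, not an arbitrary network. The additive term is $O(n^2\log^3n)$ against trees of logarithmic height, but $O(n^5)$ in general. Finally, service is sequential during a start-up stage and pauses during network-wide rebuilds. The cost of both is included in the bounds.

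## 1.4 Organization

Chapter 2 reviews earlier work, and Chapter 3 fixes the model. Chapter 4 describes FingerNet. Chapter 5 proves its correctness and bounds its cost. Chapter 6 lists open questions.

# 2 Related Work

In [2], Schmid et al. extend the splay trees of Sleator and Tarjan [3] to requests between pairs of nodes. They prove the bound $O(H(\hat X)+H(\hat Y))$ for sequential requests, and compute the best fixed tree by dynamic programming. The concurrent design of [1] was developed into DiSplayNet [4], which is analyzed in terms of work and makespan. CBNet [5] uses counters to reduce the number of reconfigurations, and Feder et al. [6] extend the entropy bound to $k$-ary trees. To our knowledge, none of these networks has been shown to be within a constant factor of the best fixed tree on all inputs.

ReNets [8] are statically optimal against the larger family of bounded-degree networks. They require sparse demands, are not trees, and use a central coordinator reached through an auxiliary network. That result and ours are incomparable.

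The closest work on the structural side concerns finger search. Seidel and Aragon [9] show that the *expected* distance between $s$ and $d$ in a weighted treap is $O(\log(W[s,d]/\min(w_s,w_d)))$. Bose et al. [10] deduce that this expression, with the best weights, characterizes the best static tree when each search starts where the previous one ended. We use their weights $4^{-\mathrm{depth}}$. They also remark, without proof, that periodic rebuilding from observed frequencies could give a constant-competitive online structure for such searches. Their tree is good in total for a given sequence, whereas Theorem 1 bounds every pair in a single tree. A deterministic construction for one fixed finger appears in [11]. Online results such as [12] and [13] concern a single stream of searches, not arbitrary pairs.

Online learning was applied to static optimality of search trees by Blum, Chawla and Kalai [14] and by Kalai and Vempala [15]. The method of [15] can also be combined with the dynamic program of [2]. The resulting algorithm is randomized and centralized, and it needs requests that are independent of its random choices. Our learning step is the online gradient descent of Zinkevich [16], and Lemma 8 adapts his analysis. The potential in Theorem 1 is in the spirit of Erdős and Selfridge [17]. From [1] we take the observation that a rotation must lock the node above it, but need not lock the subtrees below it.

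# 3 Model and Background

All logarithms are in base 2, and $\ell=\lceil\log(n+1)\rceil$.

**Definition 1. Network model:** There are $n\ge2$ nodes with identifiers, or keys, $1,\dots,n$, and each node knows $n$. The links always form a BST. In a BST $T$, the hop distance is $\mathrm{dist}_T(s,d)$ and the lowest common ancestor is $\alpha(s,d)$. Note that the number of levels of $T$ is between $\ell$ and $n$.

**Definition 2. Communication model:** Time is divided into synchronous time-slots, and there are no failures. In one time-slot, a node can send $O(1)$ messages of $O(\log n)$ bits over each of its current links, and compute locally.

**Definition 3. Rotation:** A rotation moves a node $u$ above its parent $v$, preserving the search order. As for the zig of [1], it needs exclusive access to $u$, $v$ and the parent of $v$, if any. It uses $O(1)$ messages and time-slots, and takes effect atomically between two time-slots.

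**Definition 4. Requests:** A request $(s,d)$, with $s\neq d$, appears in an input queue at $s$. It is *pending* until $s$ sends a message to $d$ over a direct link. An adversary that sees the whole execution chooses the requests and their arrival times. We write $\sigma$ for the finite list of all requests and $M$ for their number. A sequence of super-rounds of $m$ concurrent requests, as in [1], is a special case.

**Definition 5. Cost:** The *work* of an execution is its number of messages and rotations. $\mathrm{Cost}(\sigma)$ is the work plus the number of time-slots in which some request is pending.

**Definition 6. Static optimality:** Let $\mathrm{OPT}(\sigma)=\min_T\sum_{(s,d)\in\sigma}\mathrm{dist}_T(s,d)$, where $T$ ranges over all BSTs. An algorithm is statically optimal if $\mathrm{Cost}(\sigma)\le c\cdot \mathrm{OPT}(\sigma)+\beta(n)$ in every execution, for an absolute constant $c$ and some function $\beta$.

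**Definition 7. Entropy:** Let $sf(x)$ and $df(x)$ count the requests of $\sigma$ with source $x$ and destination $x$, respectively. Then $H(\hat X)=\sum_x\frac{sf(x)}M\log\frac M{sf(x)}$, and $H(\hat Y)$ is defined in the same way from $df$.

**Definition 8. Weighted distance:** Let $[a,b]$ be the set of keys between $a$ and $b$, inclusive and in either order. For positive weights $w$, let $W[a,b]=\sum_{x\in[a,b]}w_x$. For $\theta\in\mathbb R^n$ and $w_x=2^{\theta_x}$, define
$$\varphi_\theta(s,d)=\log\frac{W[s,d]^2}{w_sw_d}=2\log\sum_{x\in[s,d]}2^{\theta_x}-\theta_s-\theta_d .$$

For $s\ne d$ we have $\varphi_\theta(s,d)\ge2$, because $W[s,d]\ge w_s+w_d$. The function is convex in $\theta$, being a log-sum-exp minus a linear term. Its gradient is
$$\frac{\partial\varphi_\theta(s,d)}{\partial\theta_x}=\frac{2w_x}{W[s,d]}\,\mathbf 1\big[x\in[s,d]\big]-\mathbf 1\big[x\in\{s,d\}\big],\tag{1}$$
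which has $\ell_1$-norm at most 4.

We use one published result.

**Access Lemma [3].** Give the nodes positive weights. Let $\mathrm{size}(x)$ be the weight of the subtree of $x$, and take $\sum_x\log\mathrm{size}(x)$ as the potential. Splaying $x$ to the top of the subtree rooted at $y$ takes at most $3\log(\mathrm{size}(y)/\mathrm{size}(x))+1$ amortized rotations.

**On the bounds of [1].** We read them as amortized costs per request. Some additive term is unavoidable, since one request on a path can need $n-2$ rotations. The bound $O(\log n\log m)$ also cannot hold for the duration of a whole super-round. Indeed, if $\{a,c\}$ is a link, the keys strictly between $a$ and $c$ form a subtree attached to $a$ or $c$, so they have no neighbor outside $[a,c]$. Hence at most one of the pairs $(i,i+m)$, for $1\le i\le m\le n/2$, is a link at any time, and serving them all takes at least $m$ time-slots.

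# 4 Design Overview

After a start-up stage (Section 4.5), FingerNet runs in epochs $t=1,2,\dots$. Epoch $t$ has fixed weights and a *base tree* $T_t$ built from them (Section 4.1). Each request rotates its own path and then restores it (Section 4.2). Between epochs, the weights are updated (Section 4.3) and the tree is rebuilt (Section 4.4).

## 4.1 Base tree

The tree is built from the top down. Each key $x$ that has not yet been placed has a *radius* $r(x)>0$ and a *load* $u(x)=(w_x/r(x))^2$. A large load means that $x$ must be placed soon.

Let $I$ be an interval of keys with total load $U$. The *sides* of a key $z\in I$ are $\{x\in I:x<z\}$ and $\{x\in I:x>z\}$.

**Definition 9. Admissible pivot:** A key $z\in I$ is admissible if:

- (A1) each side of $z$ has load at most $\frac34U$;
- (A2) $w_x^3\le1000\,w_zW[z,x]^2$ for every $x\in I$ with $W[z,x]\le9\,r(z)$.

The first condition splits the load. The second keeps the pivot away from much heavier keys.

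**Algorithm 1: Build$(I,r)$.** The first call has $I=[1,n]$ and $r(x)=W[1,n]$ for all $x$.

1. Choose an admissible $z\in I$ as the root of $I$.
2. For $x\in I\setminus\{z\}$, set $r'(x)=\min\{0.9\,r(x),\,W[z,x]\}$.
3. Call Build$(I',r')$ for each nonempty side $I'$ of $z$.

## 4.2 Concurrency locks

During epoch $t$, each node stores its neighbors in $T_t$, and the key ranges and weights of its two subtrees in $T_t$. We call the links of $T_t$ *base links*. A message that needs a base link which is temporarily absent waits at its sender.

For a request $(s,d)$, let $P$ be the path from $s$ to $d$ in $T_t$. The *anchor* of the request is the parent of $\alpha(s,d)$ in $T_t$, if there is one. Its *lock set* consists of $P$ and the anchor, and its *top* is the highest node of the lock set.

The *pieces* of the request are the nodes of $P$ that lie in $[s,d]$, and the subtrees hanging from $P$ that lie in $[s,d]$. A hanging subtree is an interval containing neither $s$ nor $d$, so it is either inside $[s,d]$ or disjoint from it. The pieces therefore partition $[s,d]$. Each node keeps one *charge* for itself and one for each of its two subtrees, all zero at the start of the epoch.

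A source *admits* its requests one at a time. An admitted request is carried out by a single message, its *token*, and is *active* until the token finishes.

**Algorithm 2: Serve$(s,d)$.** Outside Step 4, the token uses only base links.

1. Climb from $s$ to the top, ignoring locks.
2. Lock the nodes from the top down to $s$. Return to $\alpha(s,d)$ and lock the nodes down to $d$. At a node locked by another request, wait in that node's queue.
3. Traverse $P$ to add up $W[s,d]$ over the pieces. Traverse it again to add $1/W[s,d]$ to the charge of each piece.
4. Rotate $s$ up until it is the highest node of $P$. Walk down to $d$ and rotate it up until it is a child of $s$. Deliver the message from $s$ to $d$. Undo the rotations in reverse order.
5. Release the locks and return to $s$.

To make the undoing possible, each node passed by $s$ remembers the node that $s$ passed just before it, and $s$ remembers the last one. The same is done for $d$. A request causes $O(\mathrm{dist}_{T_t}(s,d))$ work. Waiting causes no work, because a waiting token stays at the node concerned.

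## 4.3 Epochs and weights

Epoch $t$ has a *scale* $h_t$. The first scale is $\ell$. A scale $h<2n$ is used for $64nh^2$ consecutive epochs and is then doubled. The first scale that is at least $2n$ is kept forever. Thus $\ell\le h_t<4n$.

Node $x$ holds a number $\theta^t_x\in[0,h_t]$, with $\theta^1_x=0$. Its weight in epoch $t$ is $w_x=2^{\lfloor\theta^t_x\rfloor}$. Let $F_t$ be the list of requests admitted in the epoch, and put
$$m_t=|F_t|,\qquad L_t=\sum_{(s,d)\in F_t}\mathrm{dist}_{T_t}(s,d),\qquad \Phi_t(\theta)=\sum_{(s,d)\in F_t}\varphi_\theta(s,d).$$

The root of $T_t$ starts the epoch by broadcasting *open*. The epoch ends as follows.

1. Each source adds up the path lengths of its finished requests in the epoch. When the sum reaches $h_t$, the source resets it to zero and sends a *report* to the root. It admits no further request in this epoch until it receives a *permit*.
2. The root answers each of the first $n-1$ reports with a permit. On the $n$-th report it broadcasts *close*.
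3. A node that has received *close* admits no further request. It sends *done* to its parent once its own active request has finished and its children have sent *done*.

These control messages use base links in first-in-first-out order, in a queue separate from the tokens. Reports and permits are anonymous. A node counts the unanswered reports from itself and from each child, and hands out permits accordingly. Reports or permits waiting at the same link are merged into one counter. When the root is done, no token or control message remains in the network, and we call the epoch *closed*.

Each node $x$ then learns the sum $q_x$ of its own charge and the charges of all subtrees containing it. It also knows the number $e_x$ of requests in $F_t$ that had $x$ as an endpoint. By (1), the numbers $g^t_x=2w_xq_x-e_x$ form the gradient of $\Phi_t$ at $\lfloor\theta^t\rfloor$. Writing $\hat g^t$ for its computed value, the node sets
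$$\theta^{t+1}_x=\min\big\{h_t,\ \max\{0,\ \theta^t_x-\eta_t\hat g^t_x\}\big\},\qquad \eta_t=\frac1{nh_t}.\tag{2}$$

## 4.4 Distributed routines

A *sweep* of a subtree is a wave of messages from its root to its leaves and back. It takes $O(1)$ messages per node, and time proportional to the number of levels. A constant number of sweeps computes totals, sums along root paths such as $q_x$, and all prefixes or suffixes in key order under an associative operation.

The tree $T_t$ is built in place from the previous tree, in two phases.

**Preparation.** For each $j\in\{0,\dots,h_t\}$ and each direction, every node $z$ learns the nearest other key $x$ in that direction with $w_x=2^j$, if there is one, together with $W[z,x]$. This is a prefix computation. An interval is summarized by its last key of weight $2^j$ and the weight from that key to its end, or by its total weight if it has no such key.

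Node $z$ *flags* $x$ if $w_x^3>850\,w_zW[z,x]^2$. Over all $j$, it keeps only the nearest flagged key in each direction, with the corresponding value of $W[z,x]$.

**Recursion.** When Build$(I,r)$ is called, the keys of $I$ form a subtree. Sweeps give each $z\in I$ the endpoints of $I$, the load $U$, and the loads of its two sides. The key $z$ *passes* if both side loads are at most $0.72\,U$, and no kept key $x$ satisfies both $x\in I$ and $W[z,x]\le9.5\,r(z)$.

The smallest passing key becomes the pivot and is rotated to the top of the subtree. Further sweeps compute $r'$, and the two sides continue in parallel. Sibling calls share only the lock of their parent, which they use in turn. When all calls have reported completion, final sweeps initialize the data of Sections 4.2 and 4.3.

**Precision.** The quantities $W[\cdot,\cdot]$, $r$, $u$, $U$ and $q$ are computed from powers of two without subtraction, and their nonzero values lie between $2^{-O(n)}$ and $2^{O(n)}$. Each sum has polynomially many terms, and a radius is multiplied by $0.9$ at most $n$ times. Floating-point numbers of $O(\log n)$ bits therefore give relative error at most $\varepsilon=10^{-3}n^{-2}$.

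We store $\theta^t_x$ in fixed point with $O(\log n)$ bits, so that the remaining rounding in (2) amounts to an error of at most $\varepsilon$ in $\hat g^t_x$. Since $\sum_x2w_xq_x=2m_t$, and $m_t\ge1$ in a closed epoch,
$$\|\hat g^t-g^t\|_1\le 2\varepsilon m_t+n\varepsilon\le m_t/n.\tag{3}$$
Apart from its input queue, a node stores $O(\log n)$ bits, plus $O(\log n)$ bits for each token waiting at it.

## 4.5 Start-up

This stage only improves the additive term of the entropy bound. It serves requests one at a time, by splaying as in [2].

Each node has a bit, which it sets when its input queue is nonempty or when a child announces a set bit. A node announces its set bit to its parent whenever the bit becomes set or the parent changes.

A single token rests at the root. When the bit of the root is set, the token follows set bits down to a node $s$ with a request $(s,d)$. It splays $s$ to the root, walks down to $d$, and splays $d$ until it is a child of $s$. The message is then delivered.

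As part of each rotation, the two rotated nodes recompute their bits from their own queues and their children's bits, the lower node first. Node $s$ does the same after the delivery. These are the only steps that clear a bit.

The token counts rotations and served requests. If the count is at least $B=n^2\ell^3$ after a request, the stage ends and $T_1$ is built.

# 5 Concurrency Analysis

Section 5.1 bounds the distances in the base tree (Theorem 1). Section 5.2 shows that concurrent requests keep the tree consistent and cannot deadlock. Section 5.3 bounds the work of an epoch. Section 5.4 proves static optimality (Theorem 2) and the entropy bound (Theorem 3).

## 5.1 Distances in the base tree

**Lemma 1.** For every key $z$ and every $p>1$,
$$\sum_{x>z}\frac{w_x}{W[z,x]^p}\le\frac{w_z^{1-p}}{p-1}.$$
The same holds for the sum over $x<z$.

*Proof.* The term of $x$ is at most the integral of $y^{-p}$ from $W[z,x]-w_x$ to $W[z,x]$. These ranges do not overlap, and they lie in $[w_z,\infty)$. ∎

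In every call of Algorithm 1,
$$r(x)\le r(y)+W[x,y]\qquad\text{for all }x,y\in I.\tag{4}$$
This holds for the constant radii of the first call. If it holds for $r$, it holds for $0.9\,r$. It also holds for $W[z,\cdot]$, because $[z,x]\subseteq[z,y]\cup[y,x]$. Hence it holds for their minimum $r'$.

The next lemma shows that admissible pivots exist. The stricter constants leave room for rounding errors.

**Lemma 2.** In every call of Algorithm 1, some $z\in I$ satisfies:

- (B1) each side of $z$ has load at most $0.7\,U$;
- (B2) $w_x^3\le700\,w_zW[z,x]^2$ for every $x\in I$ with $W[z,x]\le10\,r(z)$.

*Proof.* The keys whose right side has load above $0.7\,U$ form a prefix of $I$, and this prefix has load below $0.3\,U$. By symmetry, the keys violating (B1) have total load below $0.6\,U$.

Suppose that $z$ violates (B2) because of $x$. Then $x\ne z$ and $w_z<w_x^3/(700\,W[z,x]^2)$. By (4), $r(x)\le11\,r(z)$. Therefore
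$$u(z)\le\frac{121\,w_z^2}{r(x)^2}\le\frac{121}{700}\,u(x)\,\frac{w_xw_z}{W[z,x]^2}.$$
For fixed $x$, Lemma 1 with $p=2$ gives $\sum_{z\ne x}w_xw_z/W[z,x]^2\le2$. Summing over $x\in I$, the keys violating (B2) have total load at most $\frac{242}{700}U<0.35\,U$.

All violating keys together have load below $0.95\,U$, so some key violates neither condition. ∎

**Theorem 1.** Let $w_x=2^{\theta_x}$ be any positive weights, and let $T$ be built by Algorithm 1 with any choice of admissible pivots. If $a$ is an ancestor of $x$, then
$$\mathrm{dist}_T(a,x)\le30+7\log\frac{W[a,x]}{w_x}.\tag{5}$$
Consequently, $\mathrm{dist}_T(s,d)\le60+7\,\varphi_\theta(s,d)$ for all $s\neq d$.

*Proof.* We first show that $U\le405$ in every call. In the first call, $U=\sum_x(w_x/W[1,n])^2\le1$. Consider a call with $U\le405$, its pivot $z$, and a side $I'$. The keys of $I'$ are of two kinds.

1. *Keys with $r'(x)=0.9\,r(x)$.* By (A1), their new loads add up to at most $\frac{100}{81}\cdot\frac34\cdot405=375$.
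2. *Keys with $r'(x)=W[z,x]<0.9\,r(x)$.* By (4), $W[z,x]<0.9\,(r(z)+W[z,x])$, so $W[z,x]<9\,r(z)$. Then (A2) gives $w_x\le10\,w_z^{1/3}W[z,x]^{2/3}$, and the new load of $x$ is
$$\frac{w_x^2}{W[z,x]^2}\le10\,w_z^{1/3}\,\frac{w_x}{W[z,x]^{4/3}}.$$
By Lemma 1 with $p=4/3$, these loads add up to at most 30.

The new load of $I'$ is thus at most 405, which completes the induction.

Now let $j=\mathrm{dist}_T(a,x)\ge1$. Just after $a$ is chosen, the radius of $x$ is at most $W[a,x]$. Each further level multiplies it by at most $0.9$. In the call that chooses $x$, we therefore have $r(x)\le0.9^{\,j-1}W[a,x]$, and also $(w_x/r(x))^2\le405$. It follows that
$$j\le1+\frac{\log\sqrt{405}+\log(W[a,x]/w_x)}{\log(10/9)}\le30+7\log\frac{W[a,x]}{w_x}.$$
For $a=x$, inequality (5) is trivial.

Finally, $a=\alpha(s,d)$ lies in $[s,d]$, so $W[a,s]$ and $W[a,d]$ are at most $W[s,d]$. Adding (5) for $x=s$ and $x=d$ proves the last claim. ∎

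In the other direction, every tree is described by weights, as in [10].

**Lemma 3.** For every BST $T^*$ with $h$ levels, there is $\theta^*\in[0,2h]^n$ such that $\varphi_{\theta^*}(s,d)\le2+2\,\mathrm{dist}_{T^*}(s,d)$ for all $s\ne d$.

*Proof.* Let $\theta^*_x=2(h-\mathrm{depth}(x))$, and let $a=\alpha(s,d)$. The subtree of $a$ contains $[s,d]$, and its weight is at most $w_a\sum_{i\ge0}2^i4^{-i}=2w_a$. Hence
$$\varphi_{\theta^*}(s,d)\le2+(\theta^*_a-\theta^*_s)+(\theta^*_a-\theta^*_d)=2+2\,\mathrm{dist}_{T^*}(s,d).\qquad∎$$

**Corollary 1.** For every random BST $R$ on the keys $1,\dots,n$, there is one BST $T$ with $\mathrm{dist}_T(s,d)\le74+14\,\mathbb E[\mathrm{dist}_R(s,d)]$ for all $s\ne d$.

*Proof.* Apply Theorem 1 to the expectation of the vector in Lemma 3, and use the convexity of $\varphi$. ∎

A statement of this kind is necessary for any deterministic algorithm with ratio $c$ in Definition 6. Suppose that every tree had a pair at distance at least $c'\,\mathbb E[\mathrm{dist}_R(s,d)]$, for some $c'>c$. An adversary could issue requests one at a time, always choosing such a pair in the current tree. A rotation changes a distance by at most one, so each request would cost at least its distance. The total cost would be at least $c'\,\mathrm{OPT}(\sigma)$ on arbitrarily long inputs, a contradiction.

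## 5.2 Consistency and deadlocks

**Lemma 4.** Rotations of different requests do not interfere with each other. During epoch $t$, a base link is absent only if it has an endpoint on the path of a request that is in Step 4.

*Proof.* In Step 4, a request rotates only along links between nodes of its path $P$. Such rotations keep $P$ connected and preserve the set of its outside neighbors. Each rotation therefore needs access only to nodes of the lock set.

The request writes three kinds of pointers: the pointers of nodes of $P$, one child pointer of its anchor, and the parent pointers of the roots of the subtrees hanging from $P$. Let $y$ be such a root. It cannot be on the path of another request in Step 4, because that request would also hold the parent of $y$ in $T_t$, which lies in $P$. It can be the anchor of another request, but that request writes only a child pointer of $y$.

Hence requests that are in Step 4 at the same time write disjoint sets of pointers. Each restores its pointers before it leaves Step 4. ∎

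Two active requests *conflict* if their lock sets intersect. A *conflict class* is a connected component of this relation.

**Lemma 5.** In every time-slot and every conflict class, some token takes a step or some rotation is under way.

*Proof.* A request in Step 4 never waits for a lock or for an absent link. If it waits for bandwidth, another token of its class is moving. So assume that no request of the class is in Step 4.

A token stays inside its lock set. By Lemma 4, all base links that the class needs are then present, so the class can be stuck only if all its tokens wait for locks.

In that case, consider the tokens of the class that hold at least one lock, and choose one whose top is deepest in $T_t$. It waits at some node $v$ and holds the parent of $v$. The holder of $v$ is in the same class, and is also in Step 2. That holder holds the parent of each of its locked nodes except its top. So $v$ is its top. But $v$ is deeper than the top of the chosen token, a contradiction. ∎

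In particular, suppose that a batch of requests is admitted in one time-slot, and that no other request is active until the batch finishes. Then each class finishes in time proportional to its own total path length, and different classes proceed in parallel.

## 5.3 Epoch length

The weights of epoch $t$ lie in $[1,2^{h_t}]$, and $h_t\ge\log n$. By (5), any tree that Algorithm 1 builds from them has $O(h_t)$ levels.

**Lemma 6.** The routines of Section 4.4 execute Algorithm 1 with admissible pivots. Building $T_t$ takes $O(nh_t)$ work and, for $t\ge2$, $O(h_t^2)$ time-slots.

*Proof.* We first show that the key $z$ of Lemma 2 passes. Its computed side loads are at most $0.72$ times the computed value of $U$. Any key $x$ that it flags truly satisfies $w_x^3>700\,w_zW[z,x]^2$. By (B2), either $x\notin I$ or $W[z,x]>10\,r(z)$, so $x$ does not make $z$ fail.

Next, let $z$ be any passing key. It satisfies (A1). Suppose that it violates (A2) because of $x$. Then the nearest key of weight $w_x$ in the direction of $x$ was flagged. The key $x'$ that $z$ kept in this direction therefore lies in $[z,x]$. Thus $x'\in I$ and $W[z,x']\le9\,r(z)$, so $z$ does not pass, a contradiction.

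The preparation uses $O(h_t)$ sweeps of the whole tree. A call on $I$ uses $O(1)$ sweeps and fewer than $|I|$ rotations, so it takes $O(|I|)$ work. Calls at the same depth have disjoint intervals, and there are $O(h_t)$ depths. The total work is $O(nh_t)$.

Rotating a pivot upward creates no new ancestor relation among the other keys. So no subtree in the recursion starts with more levels than the previous tree had. For $t\ge2$ this number is $O(h_t)$, and each sweep or call takes $O(h_t)$ time-slots, not counting its recursive calls. ∎

**Lemma 7.** Every epoch has $m_t\le L_t=O(nh_t)$, and every closed epoch has $L_t\ge nh_t$. If the start-up stage ends, all remaining requests are served, and the cost after that stage is $O(n\ell+\sum_tL_t)$.

*Proof.* Paths in $T_t$ have length $O(h_t)$, so each report accounts for a total length between $h_t$ and $O(h_t)$. At most $n-1$ reports are answered, and each node has at most one unanswered report. Each node also leaves a length of less than $h_t$ unreported. This gives $L_t=O(nh_t)$. A closed epoch has at least $n$ reports, which gives $L_t\ge nh_t$.

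Tokens and their rotations cause $O(L_t)$ work. A report and its permit travel $O(h_t)$ hops, which is again $O(L_t)$ in total. Closing epoch $t$, updating the weights, building $T_{t+1}$ and opening the next epoch take $O(nh_{t+1})=O(L_t)$ work, since $h_{t+1}\le2h_t$. Building $T_1$ and opening the first epoch take $O(n\ell)$ work.

It remains to count the time-slots with a pending request. A rebuild is never idle. During an epoch, Lemma 5 guarantees progress whenever a request is active. If none is active, all base links are present, so any waiting control message moves. If there is no such message either, there are two cases. Either all reports have been answered and a pending request is admitted, or the epoch is closed and a rebuild starts.

The number of these time-slots is therefore at most a constant times the work. Each closed epoch contains a request, so the work is finite and every request is served. ∎

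## 5.4 Amortized analysis

We use the potential $D_t=\|\theta^t-\theta^*\|_2^2$, where $\theta^*$ is a vector known only to the analysis.

**Lemma 8.** Let $a\le b$ be epochs, and let $\theta^*\in[0,h_a]^n$. Then
$$\sum_{t=a}^bL_t\le O\Big(\sum_{t=a}^b\Phi_t(\theta^*)\Big)+\frac72\,n^2h_b^3 .$$

*Proof.* If epoch $b$ is never closed, define $\theta^{b+1}$ by (2) with $\hat g^b=g^b$. Fix $t$ with $a\le t\le b$. Both $\theta^t$ and $\theta^*$ lie in $[0,h_t]^n$, and $h_t<4n$. By convexity, the bound $\|g^t\|_1\le4m_t$, and (3),
$$\Phi_t(\lfloor\theta^t\rfloor)-\Phi_t(\theta^*)\le\langle g^t,\lfloor\theta^t\rfloor-\theta^*\rangle\le\langle\hat g^t,\theta^t-\theta^*\rangle+8m_t .$$

The truncation in (2) does not increase the distance to $\theta^*$, so
$$D_{t+1}\le D_t-2\eta_t\langle\hat g^t,\theta^t-\theta^*\rangle+\eta_t^2\|\hat g^t\|_2^2 .$$
Here $\|\hat g^t\|_2\le5m_t$, and $\eta_tm_t=O(1)$ by Lemma 7. Combining the two inequalities,
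$$\Phi_t(\lfloor\theta^t\rfloor)\le\Phi_t(\theta^*)+\frac{D_t-D_{t+1}}{2\eta_t}+O(m_t).\tag{6}$$

The numbers $1/\eta_t$ are nondecreasing, and $0\le D_t\le nh_b^2$. Summation by parts gives
$$\sum_{t=a}^b\frac{D_t-D_{t+1}}{2\eta_t}\le\frac{D_a}{2\eta_a}+\sum_{t=a+1}^bD_t\Big(\frac1{2\eta_t}-\frac1{2\eta_{t-1}}\Big)\le\frac{nh_b^2}{2\eta_b}=\frac{n^2h_b^3}2 .$$

By Theorem 1, $L_t\le60m_t+7\,\Phi_t(\lfloor\theta^t\rfloor)$. That theorem covers all pairs, so this holds even though the adversary chooses $F_t$ after seeing $T_t$. Finally, $m_t\le\Phi_t(\theta^*)/2$ because $\varphi\ge2$. Summing (6) proves the lemma. ∎

**Lemma 9.** Let $\ell\le h\le2n$ and $\theta^*\in[0,h]^n$. The cost after the start-up stage is
$$O\Big(\sum_{(s,d)\in\sigma}\varphi_{\theta^*}(s,d)+n^2h^3\Big).$$

*Proof.* By Lemma 7, it suffices to bound $L=\sum_tL_t$. The epochs of a scale $h'<h$ contribute at most $64nh'^2\cdot O(nh')$. Since the scales double, all such epochs together contribute $O(n^2h^3)$.

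If there are further epochs, let $a$ be the first and $b$ the last of them. Then $h_a\ge h$, and Lemma 8 gives
$$L\le O\Big(\sum_{(s,d)\in\sigma}\varphi_{\theta^*}(s,d)+n^2h^3\Big)+\frac72\,n^2h_b^3 .$$
If $h_b=\ell$, the last term is $O(n^2h^3)$. Otherwise, all epochs of scale $h_b/2$ were closed, and Lemma 7 gives
$$L\ge64n\,(h_b/2)^2\cdot n\,(h_b/2)=8n^2h_b^3 .$$
The last term is then at most $L/2$, and can be moved to the left-hand side. ∎

For the entropy bounds, define
$$w^\circ_x=1+n\cdot\frac{sf(x)+df(x)}{2M},\qquad E=M\big(1+H(\hat X)+H(\hat Y)\big)+n\log n .$$
These weights lie in $[1,n+1]$ and add up to $2n$. Since $2n/w^\circ_s\le4M/sf(s)$ and $2n/w^\circ_d\le4M/df(d)$,
$$\sum_{(s,d)\in\sigma}\Big(\log\frac{2n}{w^\circ_s}+\log\frac{2n}{w^\circ_d}\Big)\le M\big(4+H(\hat X)+H(\hat Y)\big).\tag{7}$$

**Lemma 10.** The start-up stage costs $O(\min\{B,E\})$. If it ends, then $B=O(E)$. Otherwise it serves all requests.

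*Proof.* A node with a set bit always has a nonempty queue or a child with a set bit. A rotation preserves this property, because the new upper node has its bit set whenever the old upper node did. So the token always finds a request. Conversely, while a request is pending and the token rests, an announcement is moving toward the root. The stage is therefore never idle while a request is pending.

Let $N$ be the final count of the token. The token walks $O(N)$ hops, since each downward walk is followed by a splay along the same path. Bits are cleared $O(N)$ times, so they are set $O(N+n)$ times, and there are $O(N+n)$ announcements. The cost of the stage is $O(N+n)$.

One request needs $O(n)$ rotations, so $N\le B+O(n)$. With the weights $w^\circ$, the potential of the Access Lemma stays in $[0,n\log(2n)]$. That lemma and (7) give $N=O(E)$. If the stage ends, then $B\le N=O(E)$. ∎

We can now prove the main results. Both hold in the model of Chapter 3, for every initial tree and all arrival times.

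**Theorem 2.** FingerNet serves all requests. For every BST $T^*$ with $h$ levels,
$$\mathrm{Cost}(\sigma)=O\Big(\sum_{(s,d)\in\sigma}\mathrm{dist}_{T^*}(s,d)+n^2h^3\Big).$$
In particular, $\mathrm{Cost}(\sigma)=O(\mathrm{OPT}(\sigma)+n^5)$, so FingerNet is statically optimal.

*Proof.* All requests are served by Lemmas 7 and 10. Since $h\ge\ell$, the start-up stage costs $O(B)=O(n^2h^3)$. Take $\theta^*$ from Lemma 3. It satisfies $\varphi_{\theta^*}(s,d)\le4\,\mathrm{dist}_{T^*}(s,d)$ for all $s\ne d$. Since $\ell\le2h\le2n$, Lemma 9 applies with $2h$ in place of $h$, and it bounds the remaining cost. ∎

**Theorem 3.** FingerNet also satisfies
$$\mathrm{Cost}(\sigma)=O\big(M(1+H(\hat X)+H(\hat Y))+n\log n\big).$$
In particular, for $M\ge n$ the cost per request is $O(\log n)$, however many requests are concurrent.

*Proof.* The start-up stage costs $O(E)$ by Lemma 10. If it ends, apply Lemma 9 with $h=\ell$ and $\theta^*_x=\log w^\circ_x$. Every range of keys has weight at most $2n$, so (7) gives $\sum_\sigma\varphi_{\theta^*}(s,d)=O(E)$. The additive term is $n^2\ell^3=B$, which is $O(E)$ by Lemma 10. ∎

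The same lemmas cover demands that are local in the key space and demands that change over time.

**Corollary 2.**

1. $\mathrm{Cost}(\sigma)=O\big(\sum_{(s,d)\in\sigma}\log(1+|s-d|)+n^2\log^3n\big)$.
2. List the requests in the order in which their service begins, and cut the list into any $k$ consecutive parts $\sigma_1,\dots,\sigma_k$. Then $\mathrm{Cost}(\sigma)=O\big(\sum_i\mathrm{OPT}(\sigma_i)+kn^5\big)$.

*Proof.* For the first claim, use Lemma 10, and Lemma 9 with $\theta^*=0$ and $h=\ell$.

For the second, the start-up stage and the epochs of scale below $2n$ cost $O(n^5)$ in total. At most $k-1$ epochs contain requests from more than one part, and each has $L_t=O(n^2)$. The remaining epochs that serve $\sigma_i$ are consecutive. Apply Lemma 8 to them, with the vector that Lemma 3 gives for an optimal tree of $\sigma_i$. Sum over $i$ and use Lemma 7. ∎

# 6 Next Steps

## 6.1 Algorithm

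FingerNet rebuilds the whole tree between epochs. A natural next step is to maintain the guarantee of Theorem 1 by local repairs as individual weights change, which would remove the network-wide pauses. Tolerating failures and changes of membership is also open.

## 6.2 Analysis

The additive term in Theorem 2 must be $\Omega(n)$, and we do not know whether a deterministic algorithm can make it nearly linear. Our cost bounds also do not credit the time saved by serving different conflict classes in parallel. Comparing the completion time of each super-round with that of the best fixed tree would require control of congestion as well as distance.
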